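\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Var{\mathrm{Var}}
\def\Err{{\mathcal E}}
\def\hF{\widehat{F}}
\def\eps{\varepsilon}
\def\etal{{\em et al.}}

\title[A corrected scaling rule in an urn and ball model]{A corrected scaling rule for
tail identification in an urn and ball model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Each ball of an urn is sampled with probability $p$, and the number $v$ of balls of a
given color is heavy tailed. The usual way to recover the tail of $v$ is to divide the
sampled counts by $p$. This fails for Weibull distributions with exponent $\beta\geq 1/2$.
We correct the rule by a factor which depends only on the sampled distribution, and we
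bound the remaining error explicitly. At size $n$, the relative error is of order
$n^{-1}$ for Pareto distributions and $n^{\beta-1}$ for Weibull distributions with any
$\beta<1$. When the failure rate is decreasing, three sampled tail probabilities give a
bound with a sharp constant. Finally, if $\log\P(v\geq n)=o(n)$, we prove that the
corrected rule is asymptotically exact if and only if the second differences of
$\log \P(v\geq n)$ with steps up to $\sqrt{n}$ tend to $0$, and that these differences
determine the rate of convergence.
\end{abstract}

\keywords{Packet sampling, Legendre transform, square-root insensitivity, Pareto
distribution, Weibull distribution.}

\maketitle

\section{Introduction}
An urn is filled with balls of $K$ colors. The numbers of balls of the various colors are
independent copies of a heavy tailed random variable $v$. A proportion $p$ of the balls is
sampled, so that a color with $v$ balls is seen $\tilde v$ times, and the tail of $v$ has
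to be recovered from the sample. In Internet measurements, colors are flows and balls are
packets (see Chabchoub \etal~\cite{CFGR}).

The data are the numbers $W_j^+$ of colors seen at least $j$ times. Fricker, Guillemin and
Robert~\cite{FGR} distinguish two ways of sampling. In the \emph{probabilistic model}, the
balls are selected independently with probability $p$. In the \emph{uniform model}, they
are drawn with replacement, and the number of draws is $p$ times the number of balls. We
work in the probabilistic model unless otherwise stated.

The \emph{scaling rule} asserts that the ratio
\begin{equation}\label{ratio}
\frac{\P(\tilde v\geq j)}{\P(v\geq j/p)}
\end{equation}
is close to $1$ for large $j$. It holds when $v$ is square-root insensitive, that is, when
$\P(v\geq n-\sqrt n)\sim\P(v\geq n)$. See Asmussen \etal~\cite{AKS}, Foss and
Korshunov~\cite{FK} and Jelenkovi\'c \etal~\cite{JMZ}, and, for general random sums, Robert
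and Segers~\cite{RS} and Denisov \etal~\cite{DFK}. The main theorem
of~\cite{FGR}, Theorem~3 there, gives explicit bounds for~\eqref{ratio}. They tend to $1$
more slowly than $j^{-1/2}$ for Pareto distributions, and more slowly than $j^{\beta-1/2}$
for Weibull distributions with exponent $\beta<1/2$. For $\beta\geq1/2$ the rule is false.
In that range, \cite{AKS,FK} obtain the asymptotics of the sampled tail by Laplace's
method, starting from a known and smooth original tail. In the opposite direction, exact
inversion formulas exist, but they are unstable for $p<1/2$, see Hohn and Veitch~\cite{HV}.

We study the following \emph{corrected rule}: $\P(v\geq n)$ is estimated by
\[
\hF(n)=\min_{0\leq t\leq n}\ G(t)\left(\frac{t}{pn}\right)^{t}
\left(\frac{n-t}{(1-p)n}\right)^{n-t},
\]
where $G$ is the log-linear interpolation of $j\mapsto\P(\tilde v\geq j)$. This formula is
the Legendre dual of the Laplace approximation used in~\cite{AKS,FK}, so its convergence for
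smooth tails is to be expected from those papers. It is also related to the exponential
weights used by Jagerman~\cite{Jag} in the Post--Widder inversion of Laplace transforms.

We prove three results which, to our knowledge, are new. Theorem~\ref{explicit} is an
explicit bound for the relative error of $\hF(n)$. It replaces the orders $j^{-1/2}$ and
$j^{\beta-1/2}$ above by $j^{-1}$ and $j^{\beta-1}$, and it covers all $\beta<1$.
Theorem~\ref{threepoint} bounds the error in terms of the sampled distribution alone, if $v$
has a decreasing failure rate. Theorem~\ref{iff} gives the exact domain of validity: when
$\log\P(v\geq n)=o(n)$, the equivalence $\hF(n)\sim\P(v\geq n)$ holds \emph{if and only if}
\[
\frac{\P(v\geq n-k)\,\P(v\geq n+k)}{\P(v\geq n)^2}\longrightarrow 1
\quad\text{uniformly for }1\leq k\leq\sqrt n,
\]
and the two convergences obey the same polynomial rates. This condition is the second
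order version of square-root insensitivity, and it is strictly weaker.

Section~\ref{notation} contains the notation and two basic lemmas. The explicit bounds are
derived in Section~\ref{bounds}, for both models. Section~\ref{dfr} deals with decreasing
failure rates, and Section~\ref{validity} with the necessary and sufficient condition.
Section~\ref{conclusion} discusses the use of the rule with finitely many colors.

\section{Notation and basic results}\label{notation}
\subsection{Definitions and assumptions}
Let $0<p<1$ and $q=1-p$. The variable $v$ is unbounded and takes non-negative integer
values. Given $v$, the variable $\tilde v$ is binomial with parameters $v$ and $p$. We set
\[
F(n)=\P(v\geq n),\qquad R(n)=-\log F(n),\qquad G(j)=\P(\tilde v\geq j),
\]
and $G(j+\lambda)=G(j)^{1-\lambda}G(j+1)^\lambda$ for $0<\lambda<1$. For real $n>0$ and
$0\leq t\leq n$, let
\[
I(n,t)=t\log\frac{t}{pn}+(n-t)\log\frac{n-t}{qn}.
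\]
This function is non-negative and vanishes only for $t=pn$. Its derivatives are
\begin{equation}\label{dI}
\partial_tI(n,t)=\log\frac{qt}{p(n-t)},\qquad \partial_nI(n,t)=\log\frac{n-t}{qn}.
\end{equation}

\begin{definition}[Corrected Rule]
For an integer $n\geq1$, the corrected estimate and its logarithmic error are
\begin{equation}\label{rule}
\hF(n)=\min_{0\leq t\leq n}G(t)e^{I(n,t)},\qquad \Err(n)=\log\frac{\hF(n)}{F(n)}.
\end{equation}
\end{definition}

Since $G$ is non-increasing, \eqref{dI} shows that every minimizer lies in $[pn,n)$. Thus
$\Err(n)$ is the minimum over this interval of
\[
H(n,t)=\log G(t)+I(n,t)+R(n).
\]
If $j$ is an integer and $n=\lceil j/p\rceil$, then $\lfloor pn\rfloor=j$ and
\begin{equation}\label{link}
\frac{\P(\tilde v\geq j)}{\P(v\geq j/p)}=\kappa_j\,e^{\Err(n)},\qquad
\kappa_j=\frac{G(j)}{\hF(n)}\geq 1.
\end{equation}
The factor $\kappa_j$ is computed from the sampled distribution. A bound for $\Err(n)$ is
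therefore a two-sided bound for the ratio~\eqref{ratio}.

The distance from $F$ to a geometric tail around $n$ will be measured by comparing
\[
u_\theta(m)=R(n)-R(m)+\theta(m-n)
\]
with $\ell(m/n)$, where $\ell(y)=y-1-\log y\geq0$. The dependence of $u_\theta$ on $n$ is
left implicit.

\subsection{Change of sampling rate}
Under $\P_r$, let $T_k$ be the time of the $k$th success in Bernoulli trials with parameter
$r$. At least $k$ balls of a color are sampled exactly when $T_k\leq v$, so that
\begin{equation}\label{GT}
G(k)=\E_p(F(T_k)).
\end{equation}
In particular, by Markov's inequality,
\begin{equation}\label{markov}
G(k)\geq F(\lceil 2k/p\rceil)/2 .
\end{equation}

Fix an integer $n\geq 1/p$. With $t\in[pn,n)$ we associate
\[
r=\frac tn,\qquad \theta(t)=\log\frac{q}{1-r},\qquad
f(m)=F(m)e^{\theta(t)(m-n)},\qquad g_k=\E_r(f(T_k)).
\]
The map $t\mapsto\theta(t)$ is a bijection onto $[0,\infty)$, with inverse
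$t_\theta=n(1-qe^{-\theta})$. Let $J$ be independent of the trials, with values in
$\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ and mean $t$. Let $X_t$ have the distribution of
$T_J$ under $\P_r$. Then $\E(X_t)=n$ and $X_t\geq\lfloor pn\rfloor$.

\begin{lemma}\label{tilt}
For $k\geq1$,
\begin{equation}\label{gk}
g_k=G(k)\exp\big(I(n,t)+(k-t)\partial_tI(n,t)\big).
\end{equation}
Moreover, for every real $\theta$,
\begin{equation}\label{sandwich}
\E(u_\theta(X_t))\leq H(n,t)=\E\left(\log\frac{g_J}{F(n)}\right)
\leq\log\E\left(e^{u_{\theta(t)}(X_t)}\right).
\end{equation}
\end{lemma}

\begin{proof}
From $\P_r(T_k=m)=\binom{m-1}{k-1}r^k(1-r)^{m-k}$ we get
\[
\P_r(T_k=m)e^{\theta(t)(m-n)}=\P_p(T_k=m)\left(\frac rp\right)^k\left(\frac{1-r}{q}\right)^{n-k}.
\]
The logarithm of the product of the last two factors is affine in $k$, with slope
$\partial_tI(n,t)$ and value $I(n,t)$ at $k=t$. With~\eqref{GT}, this gives~\eqref{gk}, and
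hence the equality in~\eqref{sandwich}. Since $g_k/F(n)=\E_r(\exp u_{\theta(t)}(T_k))$,
Jensen's inequality gives both inequalities for $\theta=\theta(t)$. Finally,
$\E(u_\theta(X_t))$ does not depend on $\theta$, because $\E(X_t)=n$.
\end{proof}

\begin{lemma}\label{gamma}
Let $j=\lfloor pn\rfloor$ and $\mu_k(A)=\log\E_r(e^{A\ell(T_k/n)})$. For $0\leq A<j-1/2$,
\begin{equation}\label{mom}
\E(\ell(X_t/n))\leq\frac1{2j-1},\qquad \E(\mu_J(A))\leq\frac{A}{2j-1-2A}.
\end{equation}
If $j\geq2$, then $\E(\exp(j\ell(X_t/n)/2))\leq e^3$.
\end{lemma}

\begin{proof}
Let $\Gamma_k$ be a sum of $k$ independent exponential variables with mean $1$. Under
$\P_r$, a sum of $T_k$ such variables is distributed as $\Gamma_k/r$, and its conditional
mean given $T_k$ is $T_k$. Hence, for every non-negative convex function $w$ on $(0,\infty)$,
\begin{equation}\label{cx}
\E_r(w(T_k/n))\leq\E(w(\Gamma_k/t)).
\end{equation}
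Let $\psi=\Gamma'/\Gamma$. For $0\leq A<\min(k,t)$,
\[
\E\left(e^{A\ell(\Gamma_k/t)}\right)
=e^{-A}t^A\frac{\Gamma(k-A)}{\Gamma(k)}\left(1-\frac At\right)^{A-k}
=\exp\int_0^Ad_k(s)\,ds,
\]
where
\[
d_k(s)=\log(t-s)-\psi(k-s)+\frac{k-t}{t-s}.
\]
By~\eqref{cx}, we have $\E_r(\ell(T_k/n))\leq d_k(0)$ and $\mu_k(A)\leq\int_0^Ad_k(s)\,ds$.

Binet's formula \cite[6.3.21]{AS} gives, for $x>1/2$,
\[
\log x-\psi(x)\leq\frac1{2x}+\frac1{12x^2}\leq\frac1{2x-1}.
\]
Write $t=i+\lambda$ with $i=\lfloor t\rfloor\geq j$. As $\psi(x+1)=\psi(x)+1/x$, we obtain
for $0\leq s<j-1/2$
\begin{align*}
\E(d_J(s))&=\log(i-s+\lambda)-\frac{\lambda}{i-s}-\psi(i-s)\\
&\leq\log(i-s)-\psi(i-s)\leq\frac1{2j-1-2s}.
\end{align*}
This proves~\eqref{mom}. If $j\geq2$, $s\leq j/2$ and $k\in\{i,i+1\}$, then
$d_k(s)\leq 2/j+1/(j-1)+2/j\leq6/j$. Thus $\mu_k(j/2)\leq3$.
\end{proof}

\section{Explicit bounds}\label{bounds}
\subsection{Probabilistic model}
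The following bound is not asymptotic. It depends on $p$ only through the sampled size
$\lfloor pn\rfloor$.

\begin{theorem}[Explicit Bound]\label{explicit}
Let $j=\lfloor pn\rfloor\geq1$. Suppose that $\theta\geq0$, $\eps\geq0$ and $0\leq A<j-1/2$
are such that
\begin{equation}\label{hyp}
|u_\theta(m)|\leq\eps+A\,\ell(m/n)\quad\text{for all } m\geq j.
\end{equation}
Then
\[
-\eps-\frac{A}{2j-1}\leq\log\frac{\hF(n)}{\P(v\geq n)}
\leq\log\frac{G(t_\theta)e^{I(n,t_\theta)}}{\P(v\geq n)}\leq\eps+\frac{A}{2j-1-2A}.
\]
If $u_\theta(m)\geq0$ for all $m\geq j$, the lower bound can be replaced by $0$.
\end{theorem}

\begin{proof}
For each $t\in[pn,n)$, Relations~\eqref{sandwich} and~\eqref{mom} give
\[
H(n,t)\geq\E(u_\theta(X_t))\geq-\eps-\frac{A}{2j-1},
\]
and $H(n,t)\geq0$ if $u_\theta\geq0$. For $t=t_\theta$ and $k\geq j$, we have
$\log(g_k/F(n))\leq\eps+\mu_k(A)$. Therefore
$\Err(n)\leq H(n,t_\theta)\leq\eps+\E(\mu_J(A))$, and \eqref{mom} completes the proof.
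\end{proof}

In particular, the corrected rule is exact for geometric tails. The bounds on $G(t_\theta)$
can also be read from $v$ to $\tilde v$. They then provide an explicit error term, in our
model, for a Laplace approximation of the type considered in~\cite{AKS,FK}.

\subsection{Uniform model}
In this subsection $v$ and $n$ may be real. By \cite[Corollary~1]{FGR}, in the uniform
model $\E(W_k^+)/K$ converges, as $K\to\infty$, to
\[
G(k)=\sum_{i\geq k}\E\left(\frac{(pv)^i}{i!}e^{-pv}\right)=\E(F(\Gamma_k/p)).
\]

\begin{proposition}\label{uniform}
With this function $G$, set
\[
I(n,t)=t\log\frac{t}{pn}-t+pn,\qquad \hF(n)=\inf_{t\geq pn}G(t)e^{I(n,t)},\qquad
t_\theta=n(p+\theta).
\]
Then Theorem~\ref{explicit} remains true, provided that \eqref{hyp}, and the inequality
$u_\theta\geq0$ in its last assertion, are required for all real $m>0$.
\end{proposition}

\begin{proof}
Let $r=t/n$ and $\theta(t)=r-p$, and let $T_k$ be distributed as $\Gamma_k/r$ under $\P_r$.
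Then
\[
\P_r(T_k\in dm)\,e^{\theta(t)(m-n)}=\P_p(T_k\in dm)\,(r/p)^ke^{pn-t},
\]
which gives~\eqref{gk}. Relation~\eqref{cx} is now an equality. The other steps are unchanged.
\end{proof}

\subsection{Specific distributions}
We keep the notation $j=\lfloor pn\rfloor$. Inequalities \eqref{par} and~\eqref{wei} below
hold in both models.

\subsubsection{Pareto distributions}
Let $F(m)=\min(1,(b/m)^a)$ with $a,b>0$, and take $n\geq eb$ and $\theta=a/n$. For $m\geq b$
we have $u_\theta(m)=a\ell(m/n)$. For $m<b$, the quantity $u_\theta(m)=a(\log(n/b)-1+m/n)$
lies between $0$ and $a\ell(m/n)$. Hence, if $j>a+1/2$,
\begin{equation}\label{par}
0\leq\log\frac{\hF(n)}{\P(v\geq n)}\leq\frac{a}{2j-1-2a}.
\end{equation}
When $pn=j$, the uncorrected ratio~\eqref{ratio} is also controlled. By~\eqref{link},
\eqref{par} and \eqref{cx} with $w(y)=y^{-a}$, it lies between $1$ and
$j^a\Gamma(j-a)/\Gamma(j)$.

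As an example, take $p=1/100$, $a=3/2$, $b=1$ and $n=2000$. By~\eqref{par}, the ratio
$\hF(n)/F(n)$ belongs to $[1,1.043]$. The upper bound for~\eqref{ratio} in
\cite[Theorem~3]{FGR} is
\[
(1-\lfloor ny\rfloor/n)^{-3/2}+1000\exp(-10y^2/q),
\]
where $y=n^{\alpha-1}$ and $\alpha\in(1/2,1)$ is a free parameter. It exceeds $6$ for every
$\alpha$, as one sees by separating the cases $y\geq0.7$ and $y<0.7$.

\subsubsection{Weibull distributions}
Let $R(m)=(m/\eta)^\beta$ with $\eta>0$ and $0<\beta<1$, and take $\theta=\beta R(n)/n$.
With $y=m/n$,
\[
u_\theta(m)=R(n)\left(1+\beta(y-1)-y^\beta\right).
\]
Since $1+\beta\log y\leq y^\beta\leq1+\beta(y-1)$, we have
$0\leq u_\theta(m)\leq\beta R(n)\ell(y)$. Therefore, as soon as the denominator is positive,
\begin{equation}\label{wei}
0\leq\log\frac{\hF(n)}{\P(v\geq n)}\leq\frac{\beta(n/\eta)^\beta}{2j-1-2\beta(n/\eta)^\beta}.
\end{equation}
This bound is of order $n^{\beta-1}$.

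The correction cannot be omitted. In the uniform model with $pn=j$, the inequality
$u_\theta\geq0$ gives
\[
\frac{G(j)}{F(n)}\geq\E\left(e^{-\theta(\Gamma_j/p-n)}\right)=e^{j\ell(1+\theta/p)},
\]
and the exponent is of order $n^{2\beta-1}$. In agreement with~\cite{AKS,FK}, the Weibull
case of \cite[Proposition~6]{FGR} must thus be restricted to $\beta<1/2$.

\section{Decreasing failure rates}\label{dfr}
Condition~\eqref{hyp}, like the bounds of~\cite{FGR}, involves the unknown distribution.
This can be avoided when $v$ has a decreasing failure rate, that is, when $F$ is
log-convex. Pareto tails are log-convex beyond $b$, Weibull tails with $\beta<1$ are
log-convex, and the property is preserved by mixtures. We return to the probabilistic model
and set
\[
\delta_k=\frac{G(k-1)G(k+1)}{G(k)^2}-1 .
\]

\begin{theorem}[Three Point Bound]\label{threepoint}
Suppose that $pn>1$ and that $F$ is log-convex on $\{m\geq\lceil pn\rceil-1\}$. Let $t$ be a
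minimizer in~\eqref{rule} and $k=\lceil t\rceil$. Then
\begin{equation}\label{enclosure}
(1-qk\delta_k)\,\hF(n)\leq\P(v\geq n)\leq\hF(n).
\end{equation}
For no pair $(n,p)$ can the factor $q$ be replaced by a smaller constant.
\end{theorem}

\begin{proof}
For $\theta=R(n+1)-R(n)$ we have $u_\theta(m)\geq0$ for $m\geq\lfloor pn\rfloor$, so the
upper bound follows from~\eqref{sandwich}.

We use $r$, $f$ and $(g_i)$ associated with the minimizer $t$. By~\eqref{gk},
\[
\log\frac{g_{i+1}}{g_i}=\log\frac{G(i+1)}{G(i)}+\partial_tI(n,t).
\]
The one-sided derivatives of $H(n,\cdot)$ at $t$ are of this form. By minimality,
\begin{equation}\label{first}
\text{either $t<k$ and $g_{k-1}=g_k$,\quad or $t=k$ and $g_k\leq\min(g_{k-1},g_{k+1})$.}
\end{equation}
In both cases $\hF(n)=g_k$.

The sequence $f$ is log-convex, hence convex, on $\{m\geq k-1\}$. With the notation
$\nabla f(m)=f(m)-f(m-1)$, it follows that
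\begin{equation}\label{tangent}
F(n)=f(n)\geq f(T_k)+(n-T_k)\nabla f(T_k).
\end{equation}
Under $\P_r$, the variable $T_i-1$ is distributed as $T_{i-1}$ with probability $r$ and as
$T_i$ with probability $1-r$. Thus $\E_r(\nabla f(T_i))=r(g_i-g_{i-1})$. In addition,
\[
(m-k)\,\P_r(T_k=m)=\frac{k(1-r)}{r}\,\P_r(T_{k+1}=m).
\]
Write $n-T_k=(n-k)-(T_k-k)$ and $\Delta=g_{k+1}-2g_k+g_{k-1}$. Taking expectations
in~\eqref{tangent}, we get
\begin{align*}
F(n)&\geq g_k+(n-k)r(g_k-g_{k-1})-k(1-r)(g_{k+1}-g_k)\\
&=g_k+(t-k)(g_k-g_{k-1})-k(1-r)\Delta=g_k-k(1-r)\Delta,
\end{align*}
where the last equality comes from~\eqref{first}. Since $F(n)\leq g_k$, we have
$\Delta\geq0$. By \eqref{gk} and~\eqref{first},
\begin{equation}\label{deltak}
\delta_k=\frac{g_{k-1}g_{k+1}}{g_k^2}-1
=\frac{\Delta}{g_k}+\left(\frac{g_{k-1}}{g_k}-1\right)\left(\frac{g_{k+1}}{g_k}-1\right)
\geq\frac{\Delta}{g_k}.
\end{equation}
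As $1-r\leq q$, this proves~\eqref{enclosure}.

For the last assertion, note that if $\tau,\tau'$ are independent copies of $T_1$,
independent of $T=T_{i-1}$, then
\begin{equation}\label{second}
g_{i+1}-2g_i+g_{i-1}=\E_r\big(f(T+\tau+\tau')-f(T+\tau)-f(T+\tau')+f(T)\big).
\end{equation}
Fix $n$ and $p$, take $R(m)=2\eps m-\eps(m-n)^+$ and let $\eps\to0$. The slopes of $\log G$
are $O(\eps)$, so that $t=pn+O(\eps)$ and $\theta(t)=O(\eps)$. Hence
\[
\frac{f(m)}{F(n)}=1+(\theta(t)-2\eps)(m-n)+\eps(m-n)^++O\left(\eps^2(1+m^2)e^{C\eps m}\right)
\]
for some constant $C$. Without the remainder, \eqref{tangent} would be an equality.
Therefore $g_k-F(n)=k(1-r)\Delta+O(\eps^2)$, and \eqref{deltak} gives
$\delta_k=\Delta/g_k+O(\eps^2)$. For the function $(m-n)^+$, the integrand in~\eqref{second}
is non-negative, and it equals $1$ when $T=n-1$. Since $2\leq k\leq n$, it follows that
$\Delta\geq c\eps$ for some $c>0$ and small $\eps$. Thus $1-F(n)/\hF(n)\sim qk\delta_k$.
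\end{proof}

The corrected rule is also optimal in the following sense. Fix $n>1/p$ and consider maps
$\Phi$ which assign a number to each positive sequence $(G(i),i\geq1)$. The sequences are
not normalized, since $K$ is unknown. Call $\Phi$ \emph{admissible} if it is non-decreasing
in $G$ and exact on geometric tails: $\Phi(G^0)=F^0(n)$ whenever $F^0(m)=ce^{-\theta m}$
with $c,\theta>0$ and $G^0(i)=\E_p(F^0(T_i))$. The rule~\eqref{rule}, with the minimum taken
over $[pn,n]$, is admissible.

\begin{proposition}[Optimality]\label{best}
If $F$ is log-convex on $\{m\geq1\}$, then every admissible $\Phi$ satisfies
$\Phi(G)\geq\hF(n)\geq F(n)$.
\end{proposition}

\begin{proof}
We keep the notation of the previous proof. Since $G$ is strictly decreasing and
$\partial_tI(n,pn)=0$, we have $t>pn$ and $\theta(t)>0$. By~\eqref{second}, the sequence
$(g_i,i\geq1)$ is convex. By~\eqref{first}, its minimum is $g_k=\hF(n)$. For
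$F^0(m)=\hF(n)e^{-\theta(t)(m-n)}$, the corresponding sequence is constant and equal to
$\hF(n)$. Relation~\eqref{gk} then gives $G\geq G^0$, whence $\Phi(G)\geq F^0(n)=\hF(n)$.
\end{proof}

The bounds~\eqref{enclosure} can be summed over $n$ without any smoothness assumption.

\begin{corollary}\label{cesaro}
If $F$ is eventually log-convex, then
\[
\sum_{n\leq N}\left|\frac{F(n)}{\hF(n)}-1\right|=O(R(N)).
\]
If moreover $R(n)=o(n)$, then $\hF(n)\sim F(n)$ along a set of integers of density one.
\end{corollary}

\begin{proof}
For large $i$, with the notation of~\eqref{second},
\[
F(T+\tau)F(T+\tau')\leq F(T)F(T+\tau+\tau').
\]
Integrating in $\tau,\tau'$ under $\P_p$ and applying the Cauchy--Schwarz inequality in $T$,
we get $\delta_i\geq0$. So $h_i=\log(G(i)/G(i+1))$ is eventually non-increasing, and
$\delta_i=O(h_{i-1}-h_i)$.

Let $k$ be large and suppose that $n$ has a minimizer $t\in(k-1,k]$. By~\eqref{first},
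$z=\exp(-\partial_tI(n,t))$ belongs to $[e^{-h_{k-1}},e^{-h_k}]$, a subinterval of $[0,1]$ of
length at most $\delta_k$. By~\eqref{dI}, $n=t(1+qz/p)$. There are thus at most
$(2+k\delta_k)/p$ such integers $n$. Each contributes at most $\min(1,k\delta_k)$ to the
sum, so together they contribute at most $3k\delta_k/p$. Summation by parts gives
\[
\sum_{k\leq N}k\delta_k=O\Big(1+\sum_{i<N}h_i\Big)=O(1-\log G(N)).
\]
This is $O(R(N))$, by~\eqref{markov} and the eventual concavity of $R$.
\end{proof}

\section{Domain of validity}\label{validity}
In this section $p$ is fixed, and the only standing assumption is
\begin{equation}\label{heavy}
R(n)=o(n).
\end{equation}
It holds for every long tailed distribution, and in particular for every subexponential
one. We set
\[
\omega(n)=\max_{1\leq k\leq\sqrt n}|R(n+k)-2R(n)+R(n-k)|,\qquad\sigma_n=\sqrt{qn/p},
\]
and denote by $\varphi$ the standard normal density.

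Two facts will be used repeatedly. First, $\log G(j)=o(j)$ by~\eqref{markov}. A minimizer
$t$ in~\eqref{rule} thus satisfies $I(n,t)\leq I(n,\lceil pn\rceil)-\log G(n)=o(n)$, so that
$t/n\to p$. The same is true if the minimum is taken over integers. Second, by Stirling's
formula,
\begin{equation}\label{stirling}
\P_p(T_j=m)\sim\frac{e^{-I(m,j)}}{\sigma_m\sqrt{2\pi}}\quad\text{when $m\to\infty$ and $j/m\to p$.}
\end{equation}
The same computation under $\P_r$ shows that, if $t/n\to p$, then
\begin{equation}\label{llt}
\P(X_t=n+i)\sim\varphi(i/\sigma_n)/\sigma_n\quad\text{uniformly for $i=O(\sqrt n)$.}
\end{equation}

\subsection{Linearization of the error}
The first part of the next proof is a discrete form of Whitney's inequality~\cite{Whitney}.

\begin{lemma}\label{linear}
Let $n\to\infty$ along a sequence. Suppose that $\omega\leq\rho_n$ on $[n/4,4n]$, where
$\rho_n\to0$ and $\log\rho_n=o(n)$. Then there are $\theta_n\geq0$ and a constant $C$ such
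that, for large $n$,
\begin{equation}\label{whitney}
|u_{\theta_n}(m)|\leq C\rho_n\left(1+\frac{(m-n)^2}{n}\right),\qquad n/2\leq m\leq2n.
\end{equation}
Moreover $\Err(n)=O(\rho_n)$, and more precisely
\begin{equation}\label{lin}
\Err(n)=\frac1{\sigma_n}\sum_{|i|\leq n/4}\big(R(n)-R(n+i)\big)\varphi(i/\sigma_n)+o(\rho_n).
\end{equation}
\end{lemma}

\begin{proof}
Let $h=\lfloor\sqrt n/2\rfloor$, $\theta_n=(R(n+h)-R(n))/h$ and $u=u_{\theta_n}$. The second
differences of $u$ with center in $[n/4,4n]$ and step at most $h$ are bounded by $\rho_n$.
Since $u(n)=u(n+h)=0$, induction gives $|u(n+ih)|\leq\rho_n\,i(i-1)/2$ for the grid points
$n+ih$ in $[n/4,4n]$. Between two consecutive grid points, let $w$ be the difference between
$u$ and its chord. Let $m$ maximize $|w|$, and let $k$ be the distance from $m$ to the nearer
of the two points. One of the values $w(m\pm k)$ is zero, so $2|w(m)|\leq|w(m)|+\rho_n$.
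This proves~\eqref{whitney}.

Taking $m=2n$ and using~\eqref{heavy}, we see that $\theta_n\to0$. Outside $[n/2,2n]$ we
therefore have $|u(m)|=o(\max(m,n))$ uniformly, while $n\ell(m/n)\geq c\max(m,n)$ for some
$c>0$. Inside this interval, $n\ell(m/n)\geq(m-n)^2/(8n)$. With $Z=n\ell(X_t/n)$, it follows that
\[
|u(X_t)|\leq 8C\rho_n(1+Z)+o(1)\,Z\,\mathbf 1_{\{Z\geq cn\}}.
\]
Lemma~\ref{gamma} gives $\E(e^{pZ/4})\leq e^3$. Since $\log\rho_n=o(n)$, we deduce that,
uniformly in $t\in[pn,n)$,
\begin{equation}\label{ui}
\E\left(u(X_t)^2e^{|u(X_t)|}\right)=O(\rho_n^2).
\end{equation}

Let $\Sigma_n$ be the main term in~\eqref{lin}. By symmetry, $R(n)-R(n+i)$ can be replaced
in it by $u(n+i)$. Hence $\Sigma_n=O(\rho_n)$ by~\eqref{whitney}. As $\Var(X_t)=O(n)$,
Relation~\eqref{ui} and the Cauchy--Schwarz inequality show that the event
$\{|X_t-n|>M\sqrt n\}$ contributes $O(\rho_n/M)$ to $\E(u(X_t))$, uniformly in $M\geq1$. The
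terms with $|i|>M\sqrt n$ contribute $O(\rho_n/M)$ to $\Sigma_n$. By \eqref{llt}
and~\eqref{whitney}, we conclude that $\E(u(X_t))=\Sigma_n+o(\rho_n)$ whenever $t/n\to p$.

The first inequality in~\eqref{sandwich}, at a minimizer, now gives
$\Err(n)\geq\Sigma_n+o(\rho_n)$. The second one at $t=t_{\theta_n}$, together
with~\eqref{ui}, gives $\Err(n)\leq\E(u(X_t))+O(\rho_n^2)=\Sigma_n+o(\rho_n)$.
\end{proof}

\subsection{A characterization of the normal density}
Lemma~\ref{linear} applies only when $\omega$ is already known to be small. To prove that
this is necessary, we have to solve a nonlinear equation, which states that a density is
given exactly by its own Cram\'er transform. A related characterization, through the medians
of an exponential family, is due to Letac \etal~\cite{LMP}. The proof below combines the
Cram\'er--Rao inequality with a logarithmic Lyapunov function, as in Lamperti's recurrence
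criterion~\cite{Lamperti}.

\begin{lemma}\label{gauss}
Let $V:\R\to\R$ be convex, with $V(x)/|x|\to\infty$ as $|x|\to\infty$, and let
\begin{equation}\label{Lambda}
\Lambda(y)=\log\int_\R e^{xy-V(x)}\frac{dx}{\sqrt{2\pi}}.
\end{equation}
If $V(x)=\sup_y(xy-\Lambda(y))$ for all $x$, then $V$ is smooth and $V''\equiv1$.
\end{lemma}

\begin{proof}
The function $\Lambda$ is smooth and $\Lambda''>0$. Since $e^{-V}$ is positive everywhere,
$\Lambda'$ maps $\R$ onto $\R$. Hence $V$ is smooth, $V'$ is the inverse of $\Lambda'$, and
$\Lambda(V'(x))=xV'(x)-V(x)$. It follows that
\[
k_x(z)=\frac1{\sqrt{2\pi}}\exp\big(V(x)+V'(x)(z-x)-V(z)\big)
\]
is the density of a random variable $Y_x$ with mean $\Lambda'(V'(x))=x$ and variance
$\Lambda''(V'(x))=1/V''(x)$.

This density is log-concave, with maximum $1/\sqrt{2\pi}$ at $z=x$. Among densities bounded
by $1/\sqrt{2\pi}$, the smallest variance is that of a uniform density, namely $\pi/6$. Thus
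$0<V''\leq2$. By unimodality, $k_x(x\pm7)\leq1/7<e^{-1}k_x(x)$. By log-concavity,
$k_x(z)\leq e^{-|z-x|/7}$ for $|z-x|\geq7$. Each moment of $|Y_x-x|$ is therefore bounded
uniformly in $x$.

Since $k_x'(z)=-(V'(z)-V'(x))k_x(z)$, integration by parts gives
\[
\E\big((Y_x-x)(V'(Y_x)-V'(x))\big)=1,\qquad
\E\big((V'(Y_x)-V'(x))^2\big)=\E(V''(Y_x)).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{sub}
\E(V''(Y_x))\geq V''(x),\qquad x\in\R.
\end{equation}

Let $\chi(x)=\log(1+x^2)$. We have $\chi''(x)\sim-2/x^2$ and $\chi'''(x)=O((1+|x|)^{-3})$. By
Taylor's formula and the moment bounds,
\[
\E(\chi(Y_x))-\chi(x)=\frac{\chi''(x)}{2V''(x)}+O(|x|^{-3}).
\]
As $V''\leq2$, this is negative outside some interval $[-x_0,x_0]$. For $\eps>0$, the
function $V''-\eps\chi$ attains its maximum. At a maximum point $x$,
\[
0\leq\E(V''(Y_x))-V''(x)\leq\eps\big(\E(\chi(Y_x))-\chi(x)\big),
\]
so that $|x|\leq x_0$. Letting $\eps\to0$, we find that $V''$ attains its supremum over $\R$
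at a point of $[-x_0,x_0]$. Relation~\eqref{sub} at this point and the positivity of $k_x$
force $V''$ to be constant. Then $k_x$ is a normal density with maximum $1/\sqrt{2\pi}$, so
the constant is $1$.
\end{proof}

\subsection{A necessary and sufficient condition}
The second part of the following result is analogous to the direct and inverse theorems for
linear approximation operators, see Ditzian and Totik~\cite{DT}.

\begin{theorem}[Domain of Validity]\label{iff}
Assume that $\log\P(v\geq n)=o(n)$.
\begin{enumerate}
\item The equivalence $\hF(n)\sim\P(v\geq n)$ holds if and only if $\omega(n)\to0$.
\item Let $(\eps_n)$ be a positive non-increasing sequence with limit $0$, such that
$(n^\gamma\eps_n)$ is non-decreasing for some $\gamma>0$. Then
\[
\frac{\hF(n)}{\P(v\geq n)}=1+O(\eps_n)\quad\text{if and only if}\quad\omega(n)=O(\eps_n).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{linear}. Let $\Omega(n)=\sup_{m\geq n}\omega(m)$. In (1)
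take $\rho_n=\max(1/n,\Omega(\lceil n/4\rceil))$, and in (2) take for $\rho_n$ a large
multiple of $\eps_n$.

We now assume that $\Err(n)\to0$. Steps 1 to 4 show that every sequence of integers tending
to infinity has a subsequence along which $\omega(n)\to0$. Step 5 deals with the rates.

\medskip\noindent\emph{Step 1: the minimizers.}
Let $s(m)$ minimize $\log G(j)+I(m,j)$ over the integers $0\leq j\leq m$, and let
\[
B(m,j)=\log G(j)+I(m,j)-\log G(s(m))-I(m,s(m))\geq0.
\]
Recall that $s(m)/m\to p$. The minimum over integers differs from $\log\hF(m)$ by $O(1/m)$,
because $\log G$ is affine between integers and $\partial_t^2I(m,t)=O(1/m)$ when $t/m\to p$.
The assumption thus gives
\begin{equation}\label{gap}
\log F(m)=\log G(j)+I(m,j)-B(m,j)+o(1),\qquad m\to\infty,
\end{equation}
where the last term does not depend on $j$.

Let $m$ be large and $j<m$. Use $s(m)$ as a competitor in the minimum at $m+1$, and $s(m+1)$
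as a competitor in the minimum at $m$. With~\eqref{dI}, this yields
\[
\int_m^{m+1}\log\frac{z-j}{z-s(m)}\,dz\leq B(m+1,j)-B(m,j)
\leq\int_m^{m+1}\log\frac{z-j}{z-s(m+1)}\,dz.
\]
Hence $s(m)\leq s(m+1)$ and, when $m\to\infty$ and $j/m\to p$,
\begin{equation}\label{slope}
B(m+1,j)-B(m,j)=(1+o(1))\frac{s^*-j}{qm}\quad\text{for some }s^*\in[s(m),s(m+1)].
\end{equation}

\medskip\noindent\emph{Step 2: rescaling.}
For fixed $\eps>0$, the probability $\P_p(|T_j-n|>\eps n)$ decays exponentially in $n$,
uniformly for $|j-s(n)|\leq n^{2/3}$, whereas $G(j)=e^{-o(n)}$. We can therefore choose
$M_n\to\infty$ such that $M_n\sigma_n$ is an integer, $M_n\sigma_n=o(n)$ and, uniformly for
these $j$,
\begin{equation}\label{window}
\P_p(|T_j-n|>M_n\sigma_n)=o(G(j)).
\end{equation}
The functions
\[
S_n(x)=\frac{s(n+\lfloor\sigma_nx\rfloor)-s(n)}{p\sigma_n},\qquad|x|\leq M_n+1,
\]
are non-decreasing. By Helly's theorem, along a subsequence they converge pointwise to a
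non-decreasing function $S:\R\to[-\infty,\infty]$, with $S(0)=0$.

Given $y\in\R$, choose integers $j=j_n$ such that $y_n=(j-s(n))/(p\sigma_n)\to y$. Let $b_n$
be the piecewise affine function on $[-M_n,M_n]$ with $b_n(i/\sigma_n)=B(n+i,j)$. It has
three properties.
\begin{itemize}
\item[(a)] Uniformly in $x$ outside the nodes, $b_n'(x)=(1+o(1))(S_n^*(x)-y_n)$, where
$S_n(x)\leq S_n^*(x)\leq S_n(x+1/\sigma_n)$.
\item[(b)] $b_n\geq0$ and $\int_{-M_n}^{M_n}e^{-b_n(x)}dx\to\sqrt{2\pi}$.
\item[(c)] If $y=S(x_0)$ is finite, we may take $j=s(n+\lfloor\sigma_nx_0\rfloor)$, and then
$b_n$ vanishes at $\lfloor\sigma_nx_0\rfloor/\sigma_n$.
\end{itemize}
Property (a) is~\eqref{slope}, since $p\sigma_n^2=qn$. Property (c) follows from the
definition of $B$. For (b), Relations~\eqref{GT}, \eqref{window}, \eqref{stirling}
and~\eqref{gap} give
\[
1=\sum_m\frac{F(m)\P_p(T_j=m)}{G(j)}
=o(1)+\frac{1+o(1)}{\sigma_n\sqrt{2\pi}}\sum_{|i|\leq M_n\sigma_n}e^{-B(n+i,j)}.
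\]
The function $e^{-b_n}$ is bounded by $1$, and it is unimodal by (a). Its integral thus
differs from its Riemann sum by $O(1/\sigma_n)$.

\medskip\noindent\emph{Step 3: $S$ is finite and $S(\pm\infty)=\pm\infty$.}
Let $\eps=1/10$. Suppose that $\sup S<\infty$, and choose $x_0$ with $S(x_0)>\sup S-\eps$.
With $j$ as in (c), Property (a) gives $\limsup b_n(x)\leq\eps(x-x_0)$ for $x>x_0$. By (b) and
Fatou's lemma, $\sqrt{2\pi}\geq1/\eps$, which is false. In the same way, $\inf S=-\infty$.

Suppose that $S$ takes the value $+\infty$, and let $x^*=\inf\{x:S(x)=+\infty\}\geq0$. Choose
a real number $y>S(x^*-\eps)+2/\eps$. For large $n$, Property (a) gives $b_n'\leq-1/\eps$ to
the left of $x^*-2\eps$ and $b_n'\geq1/\eps$ to the right of $x^*+2\eps$. Since $b_n\geq0$,
we get $\int e^{-b_n}\leq6\eps$, which contradicts (b). The value $-\infty$ is excluded in
the same way.

\medskip\noindent\emph{Step 4: identification of the limit.}
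By Step 3, $V(x)=\int_0^xS(z)\,dz$ is finite and convex, and $V(x)/|x|\to\infty$. Define
$\Lambda$ by~\eqref{Lambda}, and fix $y\in\R$. The functions $S_n^*$ are locally bounded,
uniformly for large $n$, and converge to $S$ almost everywhere. By (a),
\[
b_n(x)-b_n(0)\longrightarrow V(x)-xy\quad\text{locally uniformly.}
\]
Also by (a) and Step 3, there is $x_1$ such that, for large $n$, $b_n'\geq1$ to the right of
$x_1$ and $b_n'\leq-1$ to the left of $-x_1$. By dominated convergence,
\[
e^{b_n(0)}\int_{-M_n}^{M_n}e^{-b_n(x)}dx\longrightarrow\sqrt{2\pi}\,e^{\Lambda(y)},
\]
so that $b_n(0)\to\Lambda(y)$ by (b). Consequently $b_n(x)\to V(x)+\Lambda(y)-xy$ locally
uniformly. This limit is non-negative for all $x$ and $y$, and by (c) it vanishes for
$y=S(x)$. Thus $V(x)=\sup_y(xy-\Lambda(y))$, and Lemma~\ref{gauss} gives $V''\equiv1$.

Take $j=s(n)$. Uniformly for $1\leq k\leq\sqrt n$, we have shown that
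\[
B(n+k,j)-2B(n,j)+B(n-k,j)=k^2/\sigma_n^2+o(1).
\]
The second difference of $I(\cdot,j)$ has the same expansion, since the second derivative of
this function at $z\sim n$ is $j/(z(z-j))\sim\sigma_n^{-2}$. The two cancel in~\eqref{gap},
and $\omega(n)\to0$ along the subsequence. This proves (1).

\medskip\noindent\emph{Step 5: rates.}
Assume that $\Err(n)=O(\eps_n)$. By (1), $\omega(n)\to0$. Suppose that $\omega(n)/\eps_n$ is
unbounded. Let $N$ run through indices at which $\Omega(N)/\eps_N$ is larger than all its
earlier values, and choose $n\geq N$ with $\omega(n)=\Omega(N)$. Since $\Omega$ is constant on
$[N,n]$ and $(\eps_m)$ is non-increasing,
\[
\frac{\Omega(m)}{\eps_m}\leq\frac{\omega(n)}{\eps_n}\quad\text{for all } m\leq n,
\qquad\text{and}\qquad\frac{\omega(n)}{\eps_n}\to\infty.
\]
Along this sequence, $\rho_n=\Omega(\lceil n/8\rceil)$ therefore satisfies
\begin{equation}\label{record}
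\omega(n)\leq\rho_n\leq8^\gamma\omega(n),\qquad\eps_n=o(\rho_n).
\end{equation}
As $\eps_n\geq\eps_1n^{-\gamma}$, Lemma~\ref{linear} applies with the bound $\rho_n$ at $n$,
and also at any $n'=n+O(\sqrt n)$.

Let $u=u_{\theta_n}$ be the function given by the lemma at $n$. Set
$U_n(x)=u(n+\lfloor\sigma_nx\rfloor)/\rho_n$ for $|\sigma_nx|\leq n/3$, and $U_n(x)=0$
otherwise. By~\eqref{whitney}, the functions $U_n(x)/(1+x^2)$ are uniformly bounded. Along a
subsequence they have a weak-$*$ limit $U(x)/(1+x^2)$ in $L^\infty(\R)$.

Let $x_n\to x$ and $n'=n+\lfloor\sigma_nx_n\rfloor$. In~\eqref{lin} at $n'$, the difference
$R(n')-R(n'+i)$ can be replaced by $u(n'+i)-u(n')$, by symmetry. Hence
\[
\frac{\Err(n')}{\rho_n}=\int_\R U_n(z)\varphi(z-x)\,dz-U_n(x_n)+o(1).
\]
The left-hand side tends to $0$ by~\eqref{record}, so $U_n(x_n)\to(U*\varphi)(x)$. This means
that $U_n\to U*\varphi$ locally uniformly, and therefore $U=U*\varphi$. The Fourier transform
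of the tempered distribution $U$ is then supported by $\{0\}$. So $U$ is a polynomial, of
degree at most $2$ in view of its growth. For such a polynomial $U*\varphi-U=U''/2$, and thus
$U$ is affine. It follows that
\[
\frac{\omega(n)}{\rho_n}=\max_{1\leq k\leq\sqrt n}
\big|U_n(k/\sigma_n)-2U_n(0)+U_n(-k/\sigma_n)\big|\longrightarrow0,
\]
which contradicts~\eqref{record}. This proves (2).
\end{proof}

The condition $\omega(n)\to0$ does not involve $p$. Under~\eqref{heavy}, the corrected rule
is thus valid for all sampling rates or for none. Every square-root insensitive distribution
satisfies both \eqref{heavy} and this condition. The next corollary is the counterpart of
\cite[Corollary~2]{FGR}, without the restriction $\beta<1/2$. It also shows that the orders
in \eqref{par} and~\eqref{wei} are exact.

\begin{corollary}
Let $L$ be slowly varying. If $F(n)=L(n)n^{-a}$ with $a>0$, or
$F(n)=L(n)\exp(-(n/\eta)^\beta)$ with $0<\beta<1$, then $\hF(n)\sim\P(v\geq n)$. If $L$ is
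eventually constant, then, respectively,
\[
\Err(n)\sim\frac{qa}{2pn}\qquad\text{and}\qquad
\Err(n)\sim\frac{q\beta(1-\beta)}{2p\,\eta^\beta}\,n^{\beta-1}.
\]
\end{corollary}

\begin{proof}
Write $R=R_0-\log L$ with $R_0(x)=a\log x$ or $R_0(x)=(x/\eta)^\beta$. Condition~\eqref{heavy}
holds. The contribution of $\log L$ to $\omega(n)$ tends to $0$, by the uniform convergence
theorem for slowly varying functions. That of $R_0$ is $O(n|R_0''(n)|)=o(1)$. So
Theorem~\ref{iff} applies. If $L$ is eventually constant, use~\eqref{lin} with $\rho_n$ a
large multiple of $n|R_0''(n)|$. Taylor's formula and dominated convergence give
$\Err(n)\sim-\sigma_n^2R_0''(n)/2$.
\end{proof}

The condition can fail for a log-convex tail. Let $R$ be the linear interpolation of
$n^\beta$ between the powers of $2$, with $1/2\leq\beta<1$. At these points $\omega(n)$ is of
order $n^{\beta-1/2}$. By Theorem~\ref{iff} and Proposition~\ref{best}, no sequence of
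admissible rules is asymptotically exact for this tail. The exceptional set in
Corollary~\ref{cesaro} therefore cannot be removed.

\section{Concluding remarks on inference with finitely many colors}\label{conclusion}
The map $G\mapsto\hF$ is non-decreasing and homogeneous of degree one. A uniform relative
error on the sampled tail is therefore not amplified, however small $p$ is.

This allows the rule to be applied to the counts $W_j^+$. In the probabilistic model, given
$W_0^+,\ldots,W_j^+$, the variable $W_{j+1}^+$ is binomial with parameters $W_j^+$ and
$G(j+1)/G(j)$. So $W_j^+/(KG(j))$ is a martingale with mean $1$ and variance at most
$1/(KG(j))$. Let $0<\eps<1$. By Kolmogorov's inequality, with probability at least
$1-1/(\eps^2KG(N))$, it stays in $[1-\eps,1+\eps]$ for all $j\leq N$. Denote by $W^+(t)$ the
log-linear interpolation of the counts. On this event,
\[
1-\eps\leq\frac{1}{K\hF(n)}\ \min_{pn\leq t\leq\min(n,N)}W^+(t)e^{I(n,t)}\leq1+\eps
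\]
for all $n\geq1/p$ for which \eqref{rule} has a minimizer $t\leq N$. Combined with
Theorem~\ref{explicit}, this gives an estimate, with an explicit error bound, of the mean
number $K\P(v\geq n)$ of colors with at least $n$ balls. Computing the estimate requires
neither $K$ nor a parametric form for the tail.

The method gives no information on colors with fewer than $1/p$ balls, and so it does not
estimate $K$ itself. Theorems~\ref{threepoint} and~\ref{iff} have been proved here for the
probabilistic model only.

\end{document}
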